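\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\FF}{\mathbb F}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}

\title{Coded Distributed Computing with Pre-set Assignments: Exact Shuffle Rates for Four Nodes and for Laminar Interference}
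\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Shuffle phase of a $K$-node MapReduce system whose data placement and output function assignment are fixed in advance. The shuffle is a single round of broadcasts, decoding is exact, and intermediate values may be arbitrarily long. For this problem Wang and Wu gave two schemes, OSCT and FSCT, with sufficient conditions for their optimality. We propose a linear scheme, Nested Coded Transmission (NCT), in which the coded symbols of a cluster of nodes are encoded again inside a larger cluster. NCT applies to every system and is never worse than OSCT or FSCT. Our main result is a matching converse, valid for nonlinear codes, for all \emph{laminar} systems. These are the systems in which, among the required intermediate values held by at least two nodes, the sets that individual nodes neither hold nor require are pairwise nested or disjoint. For laminar systems we determine the whole region of per-node rates, and the optimal load is the value of a linear program in at most $K+1$ variables. In particular, this settles every system with at most four nodes, every system in which each file is mapped once or at least $K-2$ times, and every system in which each function is computed at least $K-1$ times. For each even $K\ge4$ there is a laminar system on which OSCT and FSCT need at least $(K-2)/2$ times the load of NCT.
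\end{abstract}

\section{Introduction}

In a MapReduce job \cite{MapReduce}, nodes map their files to intermediate values (IVs), exchange these values, and then evaluate their output functions. Li \emph{et al.} \cite{CDC} showed that mapping files repeatedly allows the exchange to be coded, and they found the optimal tradeoff between computation and communication for symmetric systems. Extensions to nodes of unequal capability \cite{Kiamari,Woolsey,XuTao} choose the data placement together with the code.

Wang and Wu \cite{WangWu} asked what can be achieved when neither the placement nor the function assignment can be chosen. They sort the IVs into classes according to the cluster of nodes that hold or require them and the number of holders. Each class is then delivered by One-shot Coded Transmission (OSCT) or Few-shot Coded Transmission (FSCT). They prove that these schemes meet the lower bound of Yu \emph{et al.} \cite{Yu} when every class satisfies certain balance conditions, and they recover the three-node result of \cite{Kiamari}. The same lower bound is studied for general data exchange problems in \cite{Umbrella}.

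Without balance, there is room on both sides already for four nodes. An unbalanced class leaves coding opportunities that can be used only together with other classes. The lower bound records how many nodes hold or require an IV, but not which ones. We close the gap for a family of systems defined only by which types of IVs occur, with no condition on their numbers.

\subsection{Main Contributions}

All statements refer to the model of Section~\ref{sec:model}: one round of broadcasts, exact recovery of every required IV, and arbitrarily long IVs.

\begin{itemize}
\item We propose \emph{Nested Coded Transmission} (NCT), which applies to every pre-set system (Theorem~\ref{thm:ach}). Clusters are arranged in a forest. Each cluster compresses its own IVs together with the coded symbols of its children, and only the output of the roots is broadcast.

\item We prove that NCT attains the entire region of per-node rates for every laminar system, as defined in Definition~\ref{def:laminar} (Theorem~\ref{thm:opt}). The converse holds for nonlinear codes. Laminar systems include all systems with $K\le4$. For every $K$ they also include all systems whose files are each mapped once or at least $K-2$ times, and all systems whose functions are each computed at least $K-1$ times (Corollaries~\ref{cor:classes} and~\ref{cor:explicit}).

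\item We show that NCT is never worse than OSCT or FSCT, and that for even $K\geq 4$ it can be better by a factor $(K-2)/2$. No scheme can improve on optimal class-by-class delivery by a factor above $K-1$. For non-laminar systems we give an additive bound on the gap between NCT and the optimum (Corollary~\ref{cor:compare}).
\end{itemize}

\subsection{Comparison with Omniscience and Index Coding}

If every node requires every IV, the problem is communication for omniscience \cite{CN}, also called cooperative data exchange \cite{CDE}. Its rate region is known and is attained by linear codes, also when nodes hold linear combinations of packets \cite{Milosavljevic}. Its minimum sum rate is given by a formula over partitions of the nodes, which is related to the Dilworth truncation \cite{ChanZheng,Ding}. This is the one-vertex case of our forest formula. Successive omniscience \cite{SO,SLO} also uses nested groups, but all nodes learn everything in the end. Here a node need not decode the IVs that it does not require, and the question is how much of them it should decode.

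Our problem is a weighted form of embedded index coding \cite{EIC}. For index coding with one sender that knows all messages, Unal and Wagner \cite{UW} found the optimal rate when each bit is known to no receiver or is missing at no more than two receivers. This covers all instances with three receivers. Corollary~\ref{cor:explicit} can be viewed as a counterpart in which each node can encode only what it holds. One step of our converse, removing what a receiver decodes and continuing with the rest, is the standard argument behind their bound. Distributed index coding has been studied in detail for four messages \cite{Liu}. A four-node system, however, can have $22$ types of replicated IVs in arbitrary amounts.

Encoding multicast messages a second time is an idea used by Wan \emph{et al.} \cite{Wan} for decentralized data shuffling. Under uncoded storage they obtain the optimal worst-case load for large storage and for at most four workers. Their storage is designed and has equal size at all workers, whereas ours is given and arbitrary.

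Our construction uses two classical tools: Rado's theorem \cite{Rado,Perfect}, and Lov\'asz's description of generic sections of a family of subspaces \cite{Lovasz}, extended to higher codimension by Raz and Wigderson \cite{RW}. The new steps are to iterate such sections along a forest of clusters and to prove that the entropies of an arbitrary code obey the same recursion in a laminar system.

Section~\ref{sec:model} gives the model, Section~\ref{sec:toy} an example, and Section~\ref{sec:main} the results. Section~\ref{sec:nct} constructs NCT. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and conclude. The converse and the remaining proofs are in the appendices.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$ and $(a)^+=\max\{a,0\}$. For $\cA\subseteq[K]$, let $\cA^c=[K]\setminus\cA$. For a vector $R$, let $R(\cA)=\sum_{k\in\cA}R_k$. Blocks of a partition are nonempty, and the empty set has one partition, with no blocks. In a rooted forest, $\ch(t)$ is the set of children of vertex $t$.

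\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the model of \cite{WangWu}. There are $K\ge2$ nodes, $N$ files and $Q$ output functions. Node $k$ maps the files indexed by $\cM_k\subseteq[N]$ and computes the functions indexed by $\cW_k\subseteq[Q]$. These sets are given, and they cover $[N]$ and $[Q]$, respectively. File $n$ produces the IVs $v_{q,n}\in\{0,1\}^V$, $q\in[Q]$.

In a \emph{code}, Node $k$ broadcasts $X_k\in\{0,1\}^{\ell_k}$, an arbitrary function of $\{v_{q,n}:q\in[Q],n\in\cM_k\}$. From $X=(X_1,\dots,X_K)$ and its own IVs, Node $k$ must recover $\{v_{q,n}:q\in\cW_k,n\in[N]\}$, for all values of the $QN$ IVs.

\begin{definition}[Rate region and optimal load]
The rate tuple of a code is $R=(\ell_1/V,\dots,\ell_K/V)$. The rate region $\cR^*$ is the closure of the set of rate tuples of all codes, over all $V$. The optimal communication load is $L^*=\min_{R\in\cR^*}R([K])/(QN)$.
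\end{definition}

For an IV $x=v_{q,n}$, define its holders and its requesters by
\[
\cT_x=\{k:n\in\cM_k\},\qquad \cD_x=\{k:q\in\cW_k\}\setminus\cT_x .
\]
We call $x$ \emph{idle} if $\cD_x=\emptyset$. A non-idle IV is \emph{private} if $|\cT_x|=1$ and \emph{shared} otherwise. Let $p_k$ be the number of private IVs held by Node $k$. Let $\cV$ be the set of shared IVs, and let $\cK_k=\{x\in\cV:k\in\cT_x\}$.

Our proofs use only the pairs $(\cT_x,\cD_x)$. They therefore apply also to a \emph{subsystem}, obtained by deleting any set of IVs and keeping the normalization $QN$. Fixing the deleted IVs to zero turns a code for the system into a code for the subsystem.

\subsection{Definitions}

\begin{definition}[Laminar system]\label{def:laminar}
The \emph{interference set} of Node $k$ is
\[
\cI_k=\{x\in\cV:k\notin\cT_x\cup\cD_x\}.
\]
The system is \emph{laminar} if, for all $i,j$, the sets $\cI_i$ and $\cI_j$ are disjoint or one contains the other.
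\end{definition}

\begin{definition}[Cluster forest]\label{def:forest}
A \emph{cluster forest} $\cF$ is a finite rooted forest in which each vertex $t$ carries a cluster $\cS_t\subseteq[K]$ with $|\cS_t|\ge2$ and a possibly empty set $\cG_t\subseteq\cV$, such that
\begin{enumerate}
\item every shared IV lies in exactly one $\cG_t$;
\item $\cT_x\cup\cD_x\subseteq\cS_t$ for all $x\in\cG_t$;
\item $\cS_u\subseteq\cS_t$ for all $u\in\ch(t)$.
\end{enumerate}
For $\cB\subseteq[K]$, put $n_t(\cB)=|\{x\in\cG_t:\cT_x\cap\cB\ne\emptyset\}|$.
\end{definition}

\begin{definition}[Nested partition]
Given $\cF$, a \emph{nested partition} of $\cA\subseteq[K]$ is a family $(\Pi_t)_{t\in\cF}$ in which $\Pi_t$ is a partition of $\cA\cap\cS_t$ and, for $u\in\ch(t)$, every block of $\Pi_u$ lies in a block of $\Pi_t$.
\end{definition}

\begin{definition}[Interference tree]\label{def:tree}
The \emph{interference tree} $\cF^\star$ of a laminar system has a root $o$ with $\cJ_o=\cV$ and $\cS_o=[K]$. It has one further vertex $t$ for each distinct nonempty set $\cJ_t$ among $\cI_1,\dots,\cI_K$, with cluster $\cS_t=\{k:\cJ_t\not\subseteq\cI_k\}$. The parent of $t\neq o$ is the non-root vertex whose set is the smallest one strictly containing $\cJ_t$, or $o$ if there is none. Finally, $\cG_t=\cJ_t\setminus\bigcup_{u\in\ch(t)}\cJ_u$.
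\end{definition}

The tree $\cF^\star$ has at most $K+1$ vertices, and it is a cluster forest. Indeed, sibling sets are disjoint by laminarity, which gives condition 1). If $x\in\cJ_t$ and $k\in\cT_x\cup\cD_x$, then $x\notin\cI_k$ and so $k\in\cS_t$. This gives condition 2) and $|\cS_t|\ge2$. Condition 3) follows from $\cJ_u\subseteq\cJ_t$.

\section{A Toy Example}\label{sec:toy}

Let $K=Q=4$, $N=5$, $\cW_k=\{k\}$, and
\[
\cM_1=\{2,3,5\},\quad \cM_2=\{1,3,4\},\quad \cM_3=\{1,2,4,5\},\quad \cM_4=\{3,4,5\}.
\]
The seven non-idle IVs are listed below.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$x$ & $v_{1,1}$ & $v_{2,2}$ & $a=v_{1,4}$ & $b=v_{2,5}$ & $c=v_{3,3}$ & $d=v_{4,1}$ & $e=v_{4,2}$\\\hline
$\cT_x$ & $\{2,3\}$ & $\{1,3\}$ & $\{2,3,4\}$ & $\{1,3,4\}$ & $\{1,2,4\}$ & $\{2,3\}$ & $\{1,3\}$\\\hline
$\cD_x$ & $\{1\}$ & $\{2\}$ & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{4\}$ & $\{4\}$\\\hline
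\end{tabular}
\end{center}
There are four distinct clusters $\cT_x\cup\cD_x$. Serving any one of them costs at least $V$ bits, so OSCT and FSCT send at least $4V$ bits. Delivering all seven IVs to everyone also costs at least $4V$ bits, because Node 4 lacks four of them. The lower bound of \cite{Yu} is $3V$ bits.

NCT first replaces the two IVs of cluster $\{1,2,3\}$ by $y=v_{1,1}\oplus v_{2,2}$, which Node 3 can compute. It then delivers $y,a,b,c,d,e$ to all nodes. Cut each of these into three equal segments and send
\begin{align*}
X_1&=c_1\oplus e_1,\qquad X_2=c_2\oplus d_1,\qquad X_4=a_1\oplus b_1\oplus c_3,\\
X_3&=(y_1,\ y_2,\ y_3,\ a_2\oplus e_2,\ a_3\oplus e_3,\ b_2\oplus d_2,\ b_3\oplus d_3).
\end{align*}
Each node lacks at most one term of each sum, so it learns all six symbols. Nodes 1 and 2 then recover $v_{1,1}$ and $v_{2,2}$ from $y$. The cost is $10V/3$ bits. We show after Corollary~\ref{cor:explicit} that this is optimal, so the optimum lies strictly between the earlier upper and lower bounds.

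\section{Main Results}\label{sec:main}

We first recall the known lower bound, which we use only for comparison.

\begin{lemma}[{\cite[Lemma 1]{Yu}}]\label{lem:yu}
Every system satisfies
\[
L^*\ge\frac1{QN}\sum_{x:\,\cD_x\ne\emptyset}\frac{|\cD_x|}{|\cT_x|+|\cD_x|-1}.
\]
\end{lemma}

\subsection{Nested Coded Transmission (NCT)}

\subsubsection{Upper bound of NCT}
For a cluster forest $\cF$, let $\cR(\cF)$ be the set of $R\in\mathbb R^K$ for which there are numbers $s_t\ge0$, $t\in\cF$, such that
\begin{equation}\label{eq:region}
R(\cA^c)-p(\cA^c)\ \ge\ |\cV|-\sum_{t}s_t-\sum_t\sum_{\cB\in\Pi_t}\bigl(n_t(\cB)-s_t\bigr)
\end{equation}
for every $\cA\subseteq[K]$ and every nested partition $(\Pi_t)$ of $\cA$. The inequalities with $\cA=[K]$ do not involve $R$. They read
\begin{equation}\label{eq:saving}
\sum_t(|\Pi_t|-1)\,s_t\ \le\ \sum_t\sum_{\cB\in\Pi_t}n_t(\cB)-|\cV|
\quad\text{for all nested partitions of }[K].
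\end{equation}
Define
\begin{equation}\label{eq:load}
L(\cF)=\frac1{QN}\Bigl(p([K])+|\cV|-\max\Bigl\{\sum_ts_t:\ s\ge0\text{ satisfies \eqref{eq:saving}}\Bigr\}\Bigr).
\end{equation}
The maximum exists, since $s=0$ is feasible and the partitions into singletons bound every $s_t$.

\begin{theorem}\label{thm:ach}
For every pre-set system and every cluster forest $\cF$, linear codes achieve $\cR(\cF)\subseteq\cR^*$ and the load $L(\cF)$. Hence $L^*\le L_{\mathrm{NCT}}\triangleq\inf_{\cF}L(\cF)$.
\end{theorem}

The proof is the construction in Section~\ref{sec:nct}.

\begin{remark}
Uncoded broadcasting sends $p([K])+|\cV|$ IVs, and $s_t$ is the amount saved at vertex $t$. The savings compete in \eqref{eq:saving}: the more a child compresses, the less of its output each node can compute, and the less its parent can save.
\end{remark}

\subsubsection{Optimality of NCT}

\begin{theorem}\label{thm:opt}
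For every laminar system, with interference tree $\cF^\star$,
\[
\cR^*=\cR(\cF^\star)\qquad\text{and}\qquad L^*=L_{\mathrm{NCT}}=L(\cF^\star).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{corollary}\label{cor:classes}
A system is laminar, and Theorem~\ref{thm:opt} gives its rate region and optimal load, under any one of the following conditions:
\begin{enumerate}
\item[(a)] each file is mapped by exactly one node or by at least $K-2$ nodes;
\item[(b)] $K\le4$;
\item[(c)] each output function is computed by at least $K-1$ nodes;
\item[(d)] the sets $\cT_x\cup\cD_x$, $x\in\cV$, form a chain under inclusion.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Under (a), a shared IV has $|\cT_x|\ge K-2$ and $|\cD_x|\ge1$, so $|\cT_x\cup\cD_x|\ge K-1$. This last inequality also holds under (c). In both cases the interference sets are pairwise disjoint. Condition (b) implies (a). Finally, if $x\in\cI_i\setminus\cI_j$ and $x'\in\cI_j\setminus\cI_i$, then $\cT_x\cup\cD_x$ and $\cT_{x'}\cup\cD_{x'}$ are incomparable. So under (d) the interference sets are nested.
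\end{IEEEproof}

In cases (a) and (b) the partitions can be eliminated. For $k\ne l$ and $\cA\subseteq[K]$, put
\begin{align*}
c_{k,l}&=|\{x\in\cV:\cT_x=[K]\setminus\{k,l\},\ \cD_x=\{k\}\}|,\qquad C_l=\sum_{k\ne l}c_{k,l},\\
\beta(\cA)&=|\{x\in\cV:\cT_x\cup\cD_x=[K],\ \cT_x\cap\cA=\emptyset\}|.
\end{align*}

\begin{corollary}\label{cor:explicit}
Let $K\ge3$, and suppose that each file is mapped by one node or by at least $K-2$ nodes, as is automatic for $K\in\{3,4\}$. Then $R\in\cR^*$ if and only if there are $z_1,\dots,z_K$ with
\begin{equation}\label{eq:zrange}
\max\Bigl\{\max_{k\ne l}c_{k,l},\ \frac{C_l}{K-2}\Bigr\}\le z_l\le C_l,\qquad l\in[K],
\end{equation}
such that, for every nonempty $\cA\subseteq[K]$,
\begin{equation}\label{eq:explicit}
R(\cA^c)-p(\cA^c)\ \ge\ \beta(\cA)+\sum_{l=1}^K\Bigl(z_l-\sum_{k\in\cA\setminus\{l\}}(z_l-c_{k,l})\Bigr)^+ .
\end{equation}
\end{corollary}

\begin{IEEEproof}
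See Appendix~\ref{app:explicit}.
\end{IEEEproof}

For $\cA=\{i\}$, the right side of \eqref{eq:explicit} is $z_i$ plus the number of shared IVs that Node $i$ requests. In the toy example, \eqref{eq:zrange} gives $z_1=z_2=1$, $z_3=0$ and $z_4\ge1$. Adding the four singleton inequalities yields $3R([4])\ge3+3+1+3=10$, as claimed.

\subsection{Comparison with Previous Works}

For a cluster $\cS$ and an integer $z$, the \emph{$(z,\cS)$-mapped IVs} of \cite{WangWu} are the non-idle IVs with $\cT_x\cup\cD_x=\cS$ and $|\cT_x|=z$. Let $L_{\mathrm{sep}}$ be the sum of the optimal loads of these subsystems. OSCT and FSCT both use a separate code for each such subsystem, so the load of either scheme is at least $L_{\mathrm{sep}}$.

\begin{corollary}\label{cor:compare}
The following statements hold.
\begin{enumerate}
\item[(a)] Every system satisfies $L_{\mathrm{NCT}}\le L_{\mathrm{sep}}\le(K-1)L^*$.
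\item[(b)] For each even $K\ge4$ there is a laminar system with $L_{\mathrm{sep}}=\frac{K-2}{2}L_{\mathrm{NCT}}>0$.
\item[(c)] Every system satisfies $L_{\mathrm{NCT}}\le L^*+\mu/(QN)$, where $\mu$ is the number of shared IVs lying in two or more interference sets.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

By (a), NCT is optimal whenever OSCT or FSCT is, whether or not the system is laminar. Table~\ref{tab:compare} summarizes the comparison. Its negative entries all follow from the toy example.

\begin{table}[!ht]
\caption{Optimality of the load for pre-set systems}\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|}\hline
System & OSCT and FSCT \cite{WangWu} & NCT\\\hline
Homogeneous and semi-homogeneous systems of \cite{WangWu} & optimal & optimal\\\hline
Three-node systems of \cite{Kiamari} & optimal & optimal\\\hline
All systems with $K\le4$ & not always & optimal, with full rate region\\\hline
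Each file mapped once or at least $K-2$ times & not always & optimal, with full rate region\\\hline
All laminar systems & not always & optimal, with full rate region\\\hline
\end{tabular}
\end{table}

\section{Nested Coded Transmission (Proof of Theorem~\ref{thm:ach})}\label{sec:nct}

Each vertex of the forest keeps a space of linear combinations of IVs. The space must be large enough for the nodes of its cluster to undo the compression. Subject to this, every set of nodes should be able to compute as much of it as possible. One generic choice serves all sets of nodes simultaneously.

\subsection{Recursive Form of the Region}

Fix $\cF$ and $s\ge0$. Starting from the leaves, define for $\cA,\cB\subseteq[K]$
\begin{align}
z_t&=|\cG_t|+\sum_{u\in\ch(t)}z_u-s_t,\label{eq:z}\\
f_t(\cB)&=n_t(\cB)+\sum_{u\in\ch(t)}h_u(\cB),\label{eq:f}\\
h_t(\cA)&=\min_{\Pi}\sum_{\cB\in\Pi}\bigl(f_t(\cB)-s_t\bigr),\label{eq:h}
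\end{align}
where $\Pi$ ranges over the partitions of $\cA\cap\cS_t$.

Let $u\in\ch(t)$. Choosing a partition of $\cB\cap\cS_u$ for each $\cB\in\Pi$ is the same as choosing a partition of $\cA\cap\cS_u$ whose blocks lie in blocks of $\Pi$. Unrolling the recursion therefore shows that $\sum_{t\text{ root}}h_t(\cA)$ is the minimum of the double sum in \eqref{eq:region} over all nested partitions of $\cA$. Also, $\sum_{t\text{ root}}z_t=|\cV|-\sum_ts_t$. Hence the inequalities \eqref{eq:region} for a given $\cA$ are equivalent to
\begin{equation}\label{eq:rec}
R(\cA^c)-p(\cA^c)\ge\sum_{t\text{ root}}\bigl(z_t-h_t(\cA)\bigr).
\end{equation}

If $s$ satisfies \eqref{eq:saving}, then
\begin{equation}\label{eq:full}
h_t(\cS_t)=z_t\qquad\text{for every vertex }t.
\end{equation}
To see this, put $\delta_t=z_t-h_t(\cS_t)$. The one-block partition in \eqref{eq:h} gives $\delta_t\ge\sum_{u\in\ch(t)}\delta_u$, so every $\delta_t$ is nonnegative. Inequality \eqref{eq:rec} for $\cA=[K]$ says that $\sum_{t\text{ root}}\delta_t\le0$. Thus every $\delta_t$ is zero.

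\subsection{Two Facts from Linear Algebra}

Let $\FF$ be the algebraic closure of $\FF_2$. Let $E_k$, $k\in\cS$, be finitely many subspaces of a finite-dimensional $\FF$-space $E$, and put $d(\cB)=\dim\sum_{k\in\cB}E_k$. The function $d$ is monotone and submodular. The first fact is the defect form of Rado's theorem, applied to $r_k$ copies of each $E_k$.

\begin{lemma}[\cite{Rado,Perfect}]\label{lem:rado}
Let $r_k\ge0$ be integers with $r(\cS\setminus\cB)+d(\cB)\ge\dim E$ for all $\cB\subseteq\cS$. Then one can choose $r_k$ vectors from each $E_k$ so that the chosen vectors together span $E$.
\end{lemma}

\begin{lemma}\label{lem:section}
Suppose that $|\cS|\ge2$ and $E=\sum_kE_k$. For an integer $s\ge0$, let $\hat d(\cA)$ be the minimum of $\sum_{\cB\in\Pi}(d(\cB)-s)$ over the partitions $\Pi$ of $\cA$. If $\hat d(\cS)\ge\dim E-s$, then $E$ has a subspace $Z$ of codimension $s$ such that
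\[
Z+E_k=E\quad\text{for all }k\in\cS,\qquad
\dim\sum_{k\in\cA}(Z\cap E_k)\ge\hat d(\cA)\quad\text{for all }\cA\subseteq\cS .
\]
\end{lemma}

Lemma~\ref{lem:section} is a version of the results on generic sections in \cite{Lovasz,RW}. Since we need it in characteristic two, Appendix~\ref{app:section} gives a direct proof.

\subsection{Transmission Strategy of NCT}

The pairs $(R,s)$ with $s\ge0$ that satisfy \eqref{eq:region} form a rational polyhedron, and $\cR^*$ is closed. It is thus enough to treat rational pairs. Choose a positive integer $m$ such that all $ms_t$ and $mR_k$ are integers, and cut each shared IV into $m$ segments. For $\cC\subseteq\cV$, let $\Lambda(\cC)$ be the space of $\FF$-linear forms in the segments of the IVs in $\cC$. Node $k$ can evaluate the forms in $\Lambda(\cK_k)$.

\subsubsection{Compression}
Let $\cJ_t$ be the union of the sets $\cG_{t'}$ over $t$ and its descendants $t'$. From the leaves upward, we construct spaces $Z_t\subseteq\Lambda(\cJ_t)$ and $Z_{t,k}\subseteq Z_t\cap\Lambda(\cK_k)$, $k\in[K]$, such that
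\begin{equation}\label{eq:inv}
\dim Z_t=mz_t,\qquad \dim\sum_{k\in\cA}Z_{t,k}\ge m\,h_t(\cA)\quad\text{for all }\cA\subseteq[K].
\end{equation}
Suppose this has been done for the children of $t$. For $k\in\cS_t$, set
\[
E_t=\Lambda(\cG_t)\oplus\bigoplus_{u\in\ch(t)}Z_u,\qquad
E_{t,k}=\Lambda(\cG_t\cap\cK_k)\oplus\bigoplus_{u\in\ch(t)}Z_{u,k}.
\]
The sums are direct because their terms involve disjoint sets of IVs. Note that $E_{t,k}\subseteq E_t\cap\Lambda(\cK_k)$.

By \eqref{eq:inv} for the children, $d(\cB)=\dim\sum_{k\in\cB}E_{t,k}$ is at least $mf_t(\cB)$ for all $\cB\subseteq\cS_t$. By \eqref{eq:z} and \eqref{eq:full}, $\dim E_t=m(z_t+s_t)=mf_t(\cS_t)$, so the $E_{t,k}$ span $E_t$. With the parameter $ms_t$ in Lemma~\ref{lem:section}, we have $\hat d(\cA)\ge mh_t(\cA)$ for all $\cA\subseteq\cS_t$. In particular, by \eqref{eq:full},
\[
\hat d(\cS_t)\ge mz_t=\dim E_t-ms_t .
\]
Let $Z_t\subseteq E_t$ be the subspace given by the lemma. Put $Z_{t,k}=Z_t\cap E_{t,k}$ for $k\in\cS_t$, and $Z_{t,k}=0$ otherwise. Then \eqref{eq:inv} holds at $t$, and
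\begin{equation}\label{eq:undo}
E_t\subseteq Z_t+\Lambda(\cK_k)\qquad\text{for all }k\in\cS_t .
\end{equation}

\subsubsection{Encoding}
Let $Z=\bigoplus_{t\text{ root}}Z_t$ and $Z^{(k)}=\bigoplus_{t\text{ root}}Z_{t,k}$, and put $r_k=m(R_k-p_k)$. By \eqref{eq:rec} and \eqref{eq:inv},
\[
r(\cA^c)+\dim\sum_{k\in\cA}Z^{(k)}\ge\dim Z\qquad\text{for all }\cA\subseteq[K].
\]
Taking $\cA=[K]\setminus\{k\}$ shows that $r_k\ge0$. By Lemma~\ref{lem:rado}, we can choose $r_k$ forms from each $Z^{(k)}$ that together span $Z$. Node $k$ broadcasts the values of its $r_k$ forms, and it broadcasts its private IVs uncoded.

\subsubsection{Decoding}
Every node learns all forms in $Z_t$ for every root $t$. Suppose that Node $k$ requests $x\in\cG_{t'}$. By Definition~\ref{def:forest}, $k$ belongs to the cluster of every vertex on the path from a root to $t'$. At each vertex $t$ of this path, \eqref{eq:undo} allows Node $k$ to pass from $Z_t$ to $E_t$, which contains $Z_u$ for every child $u$. At the end of the path it knows $E_{t'}\supseteq\Lambda(\cG_{t'})$, and hence $x$.

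\subsubsection{Overall Communication Load}
Encoding and decoding use finitely many coefficients, and these lie in some finite subfield $\FF_{2^a}$ of $\FF$. Take $V=am$ and regard each segment as an element of $\FF_{2^a}$. Node $k$ then sends $ar_k+p_kV=R_kV$ bits. This proves $\cR(\cF)\subseteq\cR^*$.

For the load, take a rational maximizer $s$ in \eqref{eq:load}. The compression step used only \eqref{eq:saving}. By \eqref{eq:full} and \eqref{eq:inv}, the spaces $Z^{(k)}$ span $Z$, so their union contains a basis of $Z$. Sending this basis takes $m(|\cV|-\sum_ts_t)$ segments. Together with the private IVs, this gives the load $L(\cF)$ and completes the proof of Theorem~\ref{thm:ach}.

\section{Discussions}\label{sec:disc}

\subsection{Complexity}
For a laminar system, the program in \eqref{eq:load} for $\cF^\star$ has at most $K+1$ variables, but its number of constraints grows at least exponentially with $K$. We make no claim of an efficient algorithm for all laminar systems, and we have not optimized the IV length. For $K=4$, Corollary~\ref{cor:explicit} gives a program with eight variables, the bounds \eqref{eq:zrange}, and fifteen convex piecewise linear constraints, whatever $N$ and $Q$ are.

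\subsection{Non-laminar Systems}
Non-laminar systems exist from $K=5$ on, and we do not determine their optimal load in general. For them, Theorem~\ref{thm:ach} gives an upper bound, and Theorem~\ref{thm:opt} applied to any laminar subsystem gives a lower bound. The converse needs each node of a cluster to suffer interference from at most one child. When interference sets cross, interference from different children may align at a node, and the proof of \eqref{eq:split} below no longer applies.

\section{Conclusion}\label{sec:concl}

We introduced NCT, a linear shuffling scheme for pre-set MapReduce systems that codes across clusters. It is never worse than OSCT or FSCT and can be better by a factor linear in the number of nodes. For laminar systems, a matching converse determines the rate region and the optimal load. In particular, these are now known for every placement and every function assignment on at most four nodes.

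\appendices

\section{Proof of Theorem~\ref{thm:opt}}\label{app:converse}

We prove that $\cR^*\subseteq\cR(\cF^\star)$. Inequalities \eqref{eq:region} for $\cA=\emptyset$ and $\cA=[K]$ then give $L^*\ge L(\cF^\star)$, and Theorem~\ref{thm:ach} supplies the rest.

\subsection{Removing the Private IVs}

\begin{lemma}\label{lem:private}
If a code for a system has rate tuple $R$, then $R-p$ lies in the rate region of the subsystem formed by the shared IVs.
\end{lemma}

\begin{IEEEproof}
Fix the idle IVs to zero and run $m$ copies of the code in parallel, so that IVs have $mV$ bits. Write the message of Node $k$ as $e_k(y,w)\in\{0,1\}^{m\ell_k}$, where $y$ and $w$ are the values of its shared and private IVs.

For fixed $y$, the map $w\mapsto e_k(y,w)$ is injective. Otherwise two values of $w$ would give the same broadcasts when all other IVs are fixed, and a requester of a private IV in which they differ could not distinguish them. So the image $\Omega_k(y)$ has $2^{mp_kV}$ elements.

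Draw a list of
\[
\lambda_k=(mQNV+1)\,2^{m(\ell_k-p_kV)}
\]
independent uniform elements of $\{0,1\}^{m\ell_k}$. It misses a given $\Omega_k(y)$ with probability at most $\exp(-mQNV-1)$. There are at most $2^{mQNV}$ values of $y$, so some list meets every $\Omega_k(y)$. Fix such a list for each $k$.

In the subsystem, Node $k$ selects a dummy value $w=w_k(y)$ for which $e_k(y,w)$ is on its list, and it broadcasts the position of that entry. Every node now knows the messages of a legitimate run of the original code, together with its own inputs to that run. It can therefore decode the shared IVs that it requests. The rate of Node $k$ is $\lceil\log_2\lambda_k\rceil/(mV)$, which tends to $R_k-p_k$ as $m\to\infty$.
\end{IEEEproof}

The set $\cR(\cF^\star)$ is a projection of a polyhedron and hence closed, and \eqref{eq:region} depends on $R$ and $p$ only through $R-p$. By Lemma~\ref{lem:private}, we may assume that all IVs are shared. It remains to show that the rate tuple of any code satisfies \eqref{eq:rec}, with $p=0$, for some $s\ge0$.

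\subsection{The Savings of an Arbitrary Code}

We use two properties of the interference tree.
\begin{enumerate}
\item[(P1)] If $k\notin\cS_t$, then $\cK_k\cap\cJ_t=\emptyset$.
\item[(P2)] If $i\in\cS_t$, then $\cI_i\cap\cJ_t$ is empty or lies in $\cJ_u$ for a single child $u$ of $t$.
\end{enumerate}
Property (P1) holds because $k\notin\cS_t$ implies $\cJ_t\subseteq\cI_k$. For (P2), suppose that $\cI_i\cap\cJ_t\ne\emptyset$. If $t\ne o$, laminarity and $\cJ_t\not\subseteq\cI_i$ give $\cI_i\subsetneq\cJ_t$. So, whether or not $t=o$, the non-root vertex with set $\cI_i$ is a proper descendant of $t$. This proves (P2).

Let the IVs be independent and uniform, and identify a set of IVs with the tuple of their values. Write $X_\cA=(X_k)_{k\in\cA}$. For $\cC\subseteq\cV$, define
\[
H_\cC(\,\cdot\mid\cdot\,)=\frac1V\,H(\,\cdot\mid\cdot\,,\cV\setminus\cC),
\]
and define the mutual information $I_\cC$ in the same way. We abbreviate $H_{\cJ_t}$ and $I_{\cJ_t}$ to $H_t$ and $I_t$. Set
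\begin{equation}\label{eq:defs}
z_t=H_t(X),\qquad s_t=|\cG_t|+\sum_{u\in\ch(t)}z_u-z_t ,
\end{equation}
so that \eqref{eq:z} holds.

The function
\[
\cC\mapsto H_\cC(X)=\frac1VH(X,\cV\setminus\cC)-|\cV\setminus\cC|
\]
is submodular and vanishes at $\emptyset$, so it is subadditive on disjoint sets. It is at most $1$ on singletons. Since $\cJ_t$ is the disjoint union of $\cG_t$ and the sets $\cJ_u$, $u\in\ch(t)$, it follows that $s_t\ge0$. Let $f_t$ and $h_t$ be given by \eqref{eq:f} and \eqref{eq:h} for this $s$.

\subsection{The Entropy Recursion}

\begin{lemma}\label{lem:split}
For every vertex $t$ and all $i\in\cB\subseteq\cS_t$,
\begin{equation}\label{eq:split}
H_t(X\mid X_\cB,\cK_i)\ \ge\ |\cG_t|-n_t(\cB)+\sum_{u\in\ch(t)}H_u(X\mid X_\cB,\cK_i).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that $\cJ_t\ne\emptyset$. Put $Y=(X_\cB,\cK_i)$. The singletons $\{x\}$, $x\in\cG_t$, and the sets $\cJ_u$, $u\in\ch(t)$, partition $\cJ_t$. By (P2), we can list them as $\cC_1,\dots,\cC_c$ with $\cI_i\cap\cJ_t\subseteq\cC_c$. Node $i$ holds or requests every IV in $\cC_1,\dots,\cC_{c-1}$, so these IVs are functions of $(X,\cK_i)$. Therefore
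\begin{align*}
H_t(X\mid Y)&=\sum_{j<c}H_t(\cC_j\mid Y,\cC_1,\dots,\cC_{j-1})+H_t(X\mid Y,\cC_1,\dots,\cC_{c-1})\\
&\overset{(a)}{\ge}\sum_{j<c}H_{\cC_j}(\cC_j\mid Y)+H_{\cC_c}(X\mid Y)
\ \overset{(b)}{\ge}\ \sum_{j\le c}H_{\cC_j}(X\mid Y).
\end{align*}
Here (a) holds because conditioning reduces entropy, and (b) holds because $X$ is a function of $\cV$.

Now let $x\in\cG_t$ satisfy $\cT_x\cap\cB=\emptyset$. Then $Y$ is a function of $\cV\setminus\{x\}$. By (P2), $x\notin\cI_i$, so $x$ is a function of $(X,\cK_i)$. Hence $H_{\{x\}}(X\mid Y)=1$. There are $|\cG_t|-n_t(\cB)$ such IVs, and the terms of the other singletons are nonnegative.
\end{IEEEproof}

\begin{lemma}\label{lem:dom}
For every vertex $t$ and all $i\in\cA\subseteq[K]$,
\begin{equation}\label{eq:dom}
H_t(X_\cA)\le I_t(X;X_\cA,\cK_i)\le h_t(\cA).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first inequality holds because $H_t(X_\cA)=I_t(X;X_\cA)$. We prove the second by induction from the leaves.

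First let $j\in\cB\subseteq\cS_t$. For each child $u$, the induction hypothesis gives $H_u(X\mid X_\cB,\cK_j)\ge z_u-h_u(\cB)$. By Lemma~\ref{lem:split} and \eqref{eq:defs},
\[
H_t(X\mid X_\cB,\cK_j)\ge|\cG_t|-n_t(\cB)+\sum_{u\in\ch(t)}\bigl(z_u-h_u(\cB)\bigr)=z_t+s_t-f_t(\cB).
\]
Subtracting this from $H_t(X)=z_t$, we obtain
\begin{equation}\label{eq:block}
H_t(X_\cB)\le I_t(X;X_\cB,\cK_j)\le f_t(\cB)-s_t .
\end{equation}

Now let $i\in\cA\subseteq[K]$, and let $\Pi$ be a partition of $\cA\cap\cS_t$. By (P1), for $k\notin\cS_t$ both $X_k$ and $\cK_k$ are functions of $\cV\setminus\cJ_t$, so they can be dropped under $I_t$. If $i\notin\cS_t$, this gives
\[
I_t(X;X_\cA,\cK_i)\le\sum_{\cB\in\Pi}H_t(X_\cB).
\]
If $i$ lies in a block $\cB_0\in\Pi$, the chain rule gives
\[
I_t(X;X_\cA,\cK_i)\le I_t(X;X_{\cB_0},\cK_i)+\sum_{\cB\in\Pi\setminus\{\cB_0\}}H_t(X_\cB).
\]
In both cases, \eqref{eq:block} bounds the right side by $\sum_{\cB\in\Pi}(f_t(\cB)-s_t)$. Minimizing over $\Pi$ proves \eqref{eq:dom}.
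\end{IEEEproof}

At the root, $H_o$ is the unconditional entropy divided by $V$. By Lemma~\ref{lem:dom}, $H_o(X_\cA)\le h_o(\cA)$ for nonempty $\cA$, and both sides vanish for $\cA=\emptyset$. Hence, for every $\cA\subseteq[K]$,
\[
R(\cA^c)\ge H_o(X_{\cA^c})\ge H_o(X)-H_o(X_\cA)\ge z_o-h_o(\cA).
\]
This is \eqref{eq:rec}, and Theorem~\ref{thm:opt} follows.

\section{Proof of Lemma~\ref{lem:section}}\label{app:section}

If $s=0$, take $Z=E$. Let $s\ge1$. Applying the hypothesis to the partition $\{\{k\},\cS\setminus\{k\}\}$ shows that $d(\{k\})\ge s$ for every $k$. We first find a good subspace for one fixed nonempty $\cA\subseteq\cS$, and then one that is good for all $\cA$.

\emph{Step 1: Choosing multiplicities.}
Call $\rho\in\mathbb Z_{\ge0}^{\cS}$ admissible if $\rho(\cB)\le d(\cB)-s$ for all nonempty $\cB\subseteq\cS$. Call a nonempty $\cB$ tight if equality holds. The zero vector is admissible. If two tight sets $\cB,\cB'$ intersect, their union is tight, because
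\[
\rho(\cB\cup\cB')\ge d(\cB)+d(\cB')-d(\cB\cap\cB')-s\ge d(\cB\cup\cB')-s .
\]
Starting from zero, increase coordinates in $\cA$ by one as long as $\rho$ stays admissible. When this stops, each $k\in\cA$ lies in a tight set $\cB$. Since $\rho$ vanishes outside $\cA$ and $d$ is monotone, $\cB\cap\cA$ is also tight. The maximal tight subsets of $\cA$ thus partition $\cA$, and so $\rho(\cA)\ge\hat d(\cA)$.

Now continue to increase arbitrary coordinates as long as possible. The same argument gives $\rho(\cS)\ge\hat d(\cS)$. We end with an admissible $\rho$ such that
\[
\rho(\cA)\ge\hat d(\cA),\qquad \rho(\cS)=\dim E-s .
\]

\emph{Step 2: A subspace for $\cA$.}
Fix $i\in\cS$, and let $r$ be $\rho$ with $s$ added to coordinate $i$. Then $r(\cS)=\dim E$ and $r(\cB)\le d(\cB)$ for all $\cB$, so Lemma~\ref{lem:rado} applies. It gives vectors $y_{k,j}\in E_k$ for $k\in\cS$, $j\in[\rho_k]$, and a linear map $\Gamma_i:\FF^s\to E_i$, such that the $y_{k,j}$ and the columns of $\Gamma_i$ form a basis of $E$.

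The determinant of these vectors is therefore a nonzero polynomial in the coordinates of the $y_{k,j}\in E_k$ and of $\Gamma_i$. Since $\FF$ is infinite, the product of these polynomials over $i$ is nonzero at some point. Thus one family $(y_{k,j})$ works for all $i$, with suitable maps $\Gamma_i$. Let $\varphi_\cA:E\to\FF^s$ be a linear map whose kernel is the span of this family. Then every $\varphi_\cA\Gamma_i$ is invertible.

\emph{Step 3: One subspace for all $\cA$.}
For any linear map $\varphi:E\to\FF^s$, put
\[
y_{k,j}(\varphi)=\det(\varphi\Gamma_k)\,y_{k,j}-\Gamma_k\operatorname{adj}(\varphi\Gamma_k)\,\varphi(y_{k,j}),
\]
where $\operatorname{adj}$ denotes the adjugate. This vector lies in $E_k\cap\ker\varphi$ and depends polynomially on $\varphi$. At $\varphi=\varphi_\cA$ it is a nonzero multiple of $y_{k,j}$. Hence some $\rho(\cA)\times\rho(\cA)$ minor of the matrix with columns $y_{k,j}(\varphi)$, $k\in\cA$, is nonzero at $\varphi_\cA$, where an empty minor equals $1$.

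Let $P_\cA(\varphi)$ be the product of this minor and all $\det(\varphi\Gamma_i)$. It is a nonzero polynomial. Choose $\varphi$ with $P_\cA(\varphi)\ne0$ for every nonempty $\cA$, and let $Z=\ker\varphi$. Then $\varphi$ maps each $E_i$ onto $\FF^s$, so $Z$ has codimension $s$ and $Z+E_i=E$. For each $\cA$, the space $\sum_{k\in\cA}(Z\cap E_k)$ contains at least $\hat d(\cA)$ independent vectors. This proves the lemma.

\section{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

The interference sets are pairwise disjoint, and $|\cI_l|=C_l$. So $\cF^\star$ consists of the root and one leaf $l$ for each $l$ with $C_l>0$, where $\cG_l=\cI_l$ and $\cS_l=[K]\setminus\{l\}$. Leaves occur only if $K\ge4$. If $C_l=0$, then \eqref{eq:zrange} forces $z_l=0$ and the $l$th term of \eqref{eq:explicit} vanishes, so we ignore such $l$.

\emph{The leaves.}
Here $z_l=C_l-s_l$, so $s_l\ge0$ means $z_l\le C_l$. For nonempty $\cB\subseteq\cS_l$, the value $f_l(\cB)-s_l$ is $z_l-c_{k,l}$ if $\cB=\{k\}$, and it is $z_l$ if $|\cB|\ge2$. If \eqref{eq:full} holds, the partition $\{\{k\},\cS_l\setminus\{k\}\}$ gives $z_l\ge c_{k,l}$, and the partition into singletons gives $(K-2)z_l\ge C_l$. Thus \eqref{eq:zrange} is necessary. Under \eqref{eq:zrange} all block values are nonnegative, and therefore
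\[
h_l(\cA)=\min\Bigl\{z_l,\ \sum_{k\in\cA\setminus\{l\}}(z_l-c_{k,l})\Bigr\}.
\]

\emph{The root.}
Assume \eqref{eq:zrange}. For every $\cA\subseteq[K]$, let $g(\cA)=\beta(\cA)+\sum_l(z_l-h_l(\cA))$. This is the right side of \eqref{eq:explicit}. We have
\[
f_o(\cB)=g(\emptyset)-g(\cB),\qquad z_o=g(\emptyset)-s_o,\qquad f_o(\cB)-s_o=z_o-g(\cB).
\]
Put $R'=R-p$. By Theorem~\ref{thm:opt}, it suffices to show that \eqref{eq:explicit} holds for all nonempty $\cA$ if and only if some $s_o\ge0$ satisfies
\begin{equation}\label{eq:root}
R'(\cA^c)\ge z_o-h_o(\cA)\qquad\text{for all }\cA\subseteq[K].
\end{equation}
For nonempty $\cA$, the one-block partition gives $z_o-h_o(\cA)\ge g(\cA)$. So \eqref{eq:root} implies \eqref{eq:explicit}. Conversely, assume \eqref{eq:explicit}.

\emph{Case 1: $R'([K])\le g(\emptyset)$.}
Choose $s_o\ge0$ so that $z_o=R'([K])$. Then \eqref{eq:explicit} says that $z_o-g(\cB)\ge R'(\cB)$ for all nonempty $\cB$. Hence $h_o(\cA)\ge R'(\cA)$, which is \eqref{eq:root}.

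\emph{Case 2: $R'([K])>g(\emptyset)$.}
Choose $s_o=0$. The function $f_o$ is subadditive, so $h_o=f_o$, and \eqref{eq:root} reads $R'(\cA^c)\ge g(\cA)$. This holds for nonempty $\cA$ by \eqref{eq:explicit}, and for $\cA=\emptyset$ by the case assumption.

\section{Proof of Corollary~\ref{cor:compare}}\label{app:compare}

Suppose that the IVs are divided into subsystems, each with a cluster forest. The disjoint union of these forests is a cluster forest of the whole system. Feasible savings for the parts remain feasible for the union, since their inequalities \eqref{eq:saving} can be added. Hence $L_{\mathrm{NCT}}$ is at most the sum of the loads \eqref{eq:load} of the parts.

\emph{(a)} In the subsystem of $(z,\cS)$-mapped IVs, each interference set is empty or consists of all its shared IVs. The subsystem is thus laminar, and by Theorem~\ref{thm:opt} its interference tree attains its optimal load. This gives $L_{\mathrm{NCT}}\le L_{\mathrm{sep}}$. Uncoded broadcasting shows that $QN\,L_{\mathrm{sep}}$ is at most the number of non-idle IVs. Each of these contributes at least $1/(K-1)$ to the sum in Lemma~\ref{lem:yu}, so $L_{\mathrm{sep}}\le(K-1)L^*$.

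\emph{(b)} Let $Q=K$, $N=K/2$ and $\cW_k=\{k\}$. Let file $j$ be mapped by all nodes except the pair $\{2j-1,2j\}$, and write $k'$ for the partner of $k$. Node $k$ requests one IV, whose cluster is $[K]\setminus\{k'\}$. These $K$ clusters are distinct, so $QN\,L_{\mathrm{sep}}=K$.

Corollary~\ref{cor:explicit} applies with $p=0$, $\beta=0$, $c_{k,k'}=1$ and all other $c_{k,l}=0$. Condition \eqref{eq:zrange} forces $z_l=1$ for all $l$. The right side of \eqref{eq:explicit} is then $2$ if $\cA$ lies within a pair, and $0$ otherwise. Adding the inequalities of the $K/2$ pairs gives $(K/2-1)R([K])\ge K$. The tuple $R_k=2/(K-2)$ is feasible and attains this bound. Therefore $QN\,L_{\mathrm{NCT}}=QN\,L^*=2K/(K-2)$, which proves (b).

\emph{(c)} Delete the $\mu$ IVs that lie in two or more interference sets. The remaining subsystem is laminar, so its interference tree attains its optimal load, which is at most $L^*$. Place the deleted IVs at a single further vertex with cluster $[K]$ and saving $0$. This adds at most $\mu/(QN)$ to the load.

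\end{document}
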